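# The Softmax Cost of Local Linear Attention: Matching Upper and Lower Bounds on Cache Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Local Linear Attention (LLA) improves on the regression rate of Softmax Attention by solving a linear system for every query. We determine how large a freely redesigned softmax cache must be to reproduce one LLA head. The head has $n$ key-value pairs, key dimension $d$, value dimension $m$, and a fixed bandwidth and positive ridge.

First, for almost every cache, the least number of softmax pairs that permits arbitrarily small integrated squared error on a bounded open set of queries is exactly
$$\sum_{s=1}^{d+1}\min\{s,m+1\}\binom ns .$$
Next, in the same setting, we allow any fixed number of heads followed by a polynomial of any fixed degree. One of the heads must still hold $\sum_{s=1}^{d+1}\binom ns$ pairs.

Finally, we consider scalar values in $[-1,1]$, uniform error $\varepsilon\le 1/10$, and queries whose linear systems have norm at most $\kappa$ times the ridge. For $n,d,\kappa$ above absolute constants, the worst-case cost is $(2n/\nu)^{\Theta(\nu)}$, where $\nu=\min\{n,d,\sqrt\kappa\log(\kappa/\varepsilon)\}$. The hard cache is explicit. It also yields lower bounds, with smaller exponents, for polynomial corrections to Softmax Attention and for LLA with truncated conjugate gradients.

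## 1 Introduction

The test-time regression view treats an attention head as an estimator that is fitted to its key-value cache and evaluated at the query (Wang et al., 2025). Softmax Attention fits a local constant. Zuo et al. (2025) fit a local affine function and obtain Local Linear Attention. Under smoothness and boundary assumptions, they show that this improves the integrated risk from $n^{-3/(d+3)}$ to $n^{-4/(d+4)}$. The price is a conjugate gradient (CG) solve for every query, and they name cheaper approximations as an open direction.

In terms of cache size, the statistical advantage is small. The local constant rate catches up once it has about $n^{4/3}$ samples. However, this compares the two mechanisms only on smooth regression problems, and it does not measure what the solve can compute. We therefore ask: *how many softmax keys is one LLA head worth, if the softmax keys and values may be chosen optimally?*

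We answer this question with matching bounds.

- **Exact cost at vanishing error.** We give a formula for the required number of softmax pairs. It is an upper bound for every cache and is exact for almost every cache (Theorem 2.1). In fixed dimension the cost is $\Theta(n^{d+1})$. The advantage of LLA in representation reaches this order and cannot exceed it.
- **No gain from splitting.** At vanishing error and for almost every cache, any fixed number of heads with a fixed-degree polynomial readout must include a head of size $\sum_{s=1}^{d+1}\binom ns$. This threshold is also exact (Theorem 2.2).
- **Tight exponent at fixed error.** For bounded scalar values and worst-case uniform error, we determine the logarithm of the cost up to an absolute constant, jointly in cache size, dimension, conditioning and accuracy (Theorem 3.1). The same example limits the interpolation template of Zuo et al. (2025), Parallax with an affine probe, and truncated CG (Theorem 3.2).

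The lower bounds place no restriction on the weights, precision or head dimension of the approximating model.

### 1.1 Related Works

**Local Linear Attention and Its Approximations.** Zuo et al. (2025) give the statistical separation, the FlashLLA algorithm, and a template that replaces the local slope by a recurrent state. Parallax (Zuo et al., 2026) replaces the solve by a learned probe of the key-value covariance and scales to language model pretraining. We know of no earlier lower bound on the cache that these replacements need in order to reproduce LLA.

**Lower Bounds for Softmax Heads.** The closest work is Usami et al. (2026), who show that fusing several softmax heads exactly into one can require exponentially many pairs. Their hard function needs $2^d$ pairs in one head, but splits into $H$ heads of size $2^{d/H}$ when $H$ divides $d$. Theorem 2.2 shows that a generic LLA head admits no such splitting. Hsu (2026) and Hsu and Xu (2026) clear softmax denominators to bound the product of head count and readout degree, and we use that device. Su and Liu (2026) use Newton polytopes to study the routing capacity of attention.

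**Classical Tools.** Jacobi (1841) wrote a least squares solution as an average of interpolants. The identity appears in weighted form in Ben-Tal and Teboulle (1990), in moving least squares (Farwig, 1986), and in volume sampling (Dereziński and Warmuth, 2018). Proposition 2.1 is a ridge version of it, and our contribution is that the resulting expansion cannot be shortened. We treat exponential sums as Laurent polynomials, following Ritt (1927), and use the structure of finite-dimensional translation-invariant spaces (Anselone and Korevaar, 1964).

At fixed error we use the sign-rank bound of Forster (2002). Hansen and Podolskii (2015) connect signs of exponential sums to communication complexity. Our hard linear system is a signed version of the chain quadratic of Nesterov (2004). Encoding a product in such a system is familiar from Harrow et al. (2009).

### 1.2 Notation

We write $[n]=\{1,\dots,n\}$, and $\mathbf 1_S$ for the indicator vector of $S$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. Logarithms are natural.

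An *exponential polynomial* is a finite sum $\sum_a p_a(q)e^{a^\top q}$ with frequencies $a\in\mathbb C^d$ and polynomials $p_a$. This representation is unique when the frequencies are distinct. It is an *exponential sum* if every $p_a$ is constant.

## 2 Beyond Statistical Separation

This section defines the models, expands LLA over subsets of its keys, and states that the expansion is optimal.

### 2.1 Attention as a Function of the Query

**Local Linear Attention.** Fix a cache $\mathcal D=\{(k_j,v_j)\}_{j=1}^n\subset\mathbb R^d\times\mathbb R^m$, a bandwidth $h>0$ and a ridge $\lambda>0$. For a query $q$, put $w_j=\exp(q^\top k_j/h)$, $z_j=k_j-q$, and
$$\omega=\sum_j w_j,\qquad \mu=\sum_j w_jz_j,\qquad \Sigma=\sum_j w_jz_jz_j^\top+\lambda I,\qquad \rho=\Sigma^{-1}\mu .$$
The output defined in Sections 2.3 and 3.2 of Zuo et al. (2025) is
$$F(q)=\frac{\sum_j w_j(1-z_j^\top\rho)\,v_j}{\omega-\mu^\top\rho}.\tag{1}$$
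Equivalently, $F(q)=\ell(q)$, where the affine map $\ell$ with slope $W$ minimizes
$$\sum_j w_j\|v_j-\ell(k_j)\|^2+\lambda\|W\|_F^2 .\tag{2}$$

**Softmax Heads.** A *head with $N$ slots* is a function
$$G(q)=\frac{\sum_{i=1}^N e^{a_i^\top q+c_i}\,u_i}{\sum_{i=1}^N e^{a_i^\top q+c_i}}\tag{3}$$
with arbitrary real parameters, which may depend on $\mathcal D$ in any way. This covers every head dimension, every affine query projection, and the RBF kernel. A slot can be split into two equal halves, so the class grows with $N$.

**Polynomial Readouts.** An *$(N,H,T)$-readout* is a function $R(q,G_1(q),\dots,G_H(q))$. Here $R$ is a polynomial map of degree at most $T$, and each $G_g$ is a head with $N$ slots and any value dimension. Examples include:

- a multi-head softmax layer, with $T=1$;
- the template $\sum_j (w_j/\omega)(v_j-\hat Wk_j)+\hat Wq$ of Zuo et al. (2025) for any $\hat W$ independent of $q$, with $H=T=1$;
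- Parallax with a probe $\hat\rho$ affine in $q$, with $H=1$ and $T=3$.

For the last example, the output is $\mathbb E v-(\mathbb E[vk^\top]-\mathbb Ev\,\mathbb Ek^\top)\hat\rho$, where $\mathbb E$ is the softmax average. One head with values $(v_j,k_j,v_jk_j^\top)$ supplies all three averages.

### 2.2 LLA Attends to Simplices

Let $\mathcal I$ be the family of nonempty sets $S\subseteq[n]$ whose keys are affinely independent. For $S\in\mathcal I$, choose $j_0\in S$ and let $E_S$ have columns $k_j-k_{j_0}$ for $j\in S\setminus\{j_0\}$. Define
$$\pi_S=\lambda^{1-|S|}\det(E_S^\top E_S),\qquad a_S=\frac1h\sum_{j\in S}k_j,$$
with $\pi_S=1$ for singletons. Let $\ell_S$ be the affine interpolant of $\{(k_j,v_j)\}_{j\in S}$ whose slope has the least Frobenius norm. Let $d_S$ be the dimension of the affine hull of $\{v_j\}_{j\in S}$.

**Proposition 2.1.** *For every cache, the slope of $\ell_S$ has rank $d_S$, and*
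$$F=\frac{P}{D_0},\qquad P(q)=\sum_{S\in\mathcal I}\pi_Se^{a_S^\top q}\,\ell_S(q),\qquad D_0(q)=\sum_{S\in\mathcal I}\pi_Se^{a_S^\top q}.\tag{4}$$

Thus LLA is Softmax Attention over the simplices spanned by its keys, and each simplex returns an affine function of the query. Finite differences imitate that function with $1+d_S$ ordinary slots. This suggests the count
$$N(\mathcal D)=\sum_{S\in\mathcal I}(1+d_S).$$

### 2.3 Exact Cost at Vanishing Error

The cache has only $n(d+m)$ real parameters, so one might expect a much shorter approximation than (4). An approximating sequence can also use keys that collide or diverge, and values that grow without bound. We show that none of this saves a single slot.

Call a cache *nondegenerate* if its keys are linearly independent over $\mathbb Q$ and its values are not all equal. Fix a nonempty bounded open set $U\subset\mathbb R^d$.

**Theorem 2.1.** *For every cache, $F$ is a uniform limit on $U$ of heads with $N(\mathcal D)$ slots. If the cache is nondegenerate and $N<N(\mathcal D)$, then*
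$$\inf_G\int_U\|G(q)-F(q)\|^2\,dq>0,$$
*where the infimum is over all heads with $N$ slots.*

For $n\ge2$, Lebesgue almost every cache is nondegenerate and has its keys and values in general position. The exact cost is then
$$N(\mathcal D)=\sum_{s=1}^{d+1}\min\{s,m+1\}\binom ns .$$

| Regime | Softmax slots needed at vanishing error |
|---|---|
| $d=m=1$ | $n^2$ |
| $d$ fixed, $m\ge d$, $n\to\infty$ | $(1+o(1))\,n^{d+1}/d!$ |
| $n\le\min\{d,m\}+1$ | $n\,2^{n-1}$ |

**Splitting Across Heads.** Several small heads can have a large common denominator, so a lower bound for one head need not extend to many. For LLA it does extend, because $D_0$ is an irreducible polynomial in $w_1,\dots,w_n$.

**Theorem 2.2.** *For every cache, $F$ is an $(|\mathcal I|,1,2)$-readout. If the cache is nondegenerate and $N<|\mathcal I|$, then for all fixed $H,T\ge1$,*
$$\inf_G\int_U\|G(q)-F(q)\|^2\,dq>0,$$
*where the infimum is over all $(N,H,T)$-readouts.*

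Appendix A proves Proposition 2.1 and both theorems.

## 3 Cost at Fixed Accuracy

The preceding theorems do not say how large the positive infimum is. We now prescribe the error, and the conditioning of $\Sigma$ becomes part of the answer.

### 3.1 Dimension, Conditioning and Accuracy

An *$(n,d,\kappa)$-instance* consists of an LLA head and a compact query set $Q\subset\mathbb R^d$. The head has at most $n$ pairs, with scalar values in $[-1,1]$, and
$$\|\Sigma(q)\|\le\kappa\lambda\qquad\text{for all }q\in Q.$$
In particular, each system solved on $Q$ has condition number at most $\kappa$. Let $N_\varepsilon(n,d,\kappa)$ be the least $N$ such that every instance admits a head $G$ with $N$ slots and $\sup_Q|G-F|\le\varepsilon$.

**Theorem 3.1.** *Let $n\ge12$, $d\ge6$, $\kappa\ge36$ and $0<\varepsilon\le1/10$. Then, with absolute implied constants,*
$$\log N_\varepsilon(n,d,\kappa)=\Theta\Bigl(\nu\log\frac{2n}{\nu}\Bigr),\qquad \nu=\min\Bigl\{n,\ d,\ \sqrt\kappa\,\log\frac\kappa\varepsilon\Bigr\}.$$

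For $n\ge d^2$, the cost is $n^{\Theta(d)}$ already at $\varepsilon=1/10$ and $\kappa=d^2$. For constant $\kappa$ and $\varepsilon$, it is polynomial in $n$ in every dimension. Zuo et al. (2026) describe a tension between regularization and expressiveness in LLA. Theorem 3.1 quantifies this tension in terms of softmax cache size.

### 3.2 Limits of Cheaper Replacements

**The Hard Cache.** The query selects one key pair from each of $r=\Theta(\nu)$ lookup tables. The selected keys form a chain, and the regression multiplies the $r$ retrieved signs along it. The sign of the output is then an entry of a large Hadamard matrix. The construction relies on the query-dependent weights in $\Sigma$. With fixed weights, the regression output would be affine in $q$.

**Truncated Solvers.** A *$T$-step head with $N$ pairs* is an LLA head in which $\rho$ in (1) is replaced by the $T$-th CG iterate, started at zero and computed in exact arithmetic. It may use its own cache, dimension, bandwidth and constant positive ridge. Its query may be any affine function of $q$.

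**Theorem 3.2.** *Under the assumptions of Theorem 3.1, put $N_*=(2n/\nu)^{\nu/384}$. There is an $(n,d,\kappa)$-instance with finite $Q$ such that, for $H,T\ge1$, any $G$ with $\max_Q|G-F|\le\varepsilon$ obeys the following bounds.*

1. *If $G$ is a head with $N$ slots, then $N\ge N_*$.*
2. *If $G$ is an $(N,H,T)$-readout, then $(\nu+1)^TN^{HT}\ge N_*$.*
3. *If $G$ is a $T$-step head with $N$ pairs, then $\bigl((\nu+1)(N+1)\bigr)^{8T^2}\ge N_*$.*

For example, take $d$ large, $n\ge d^2$, $\kappa=d^2$ and $\varepsilon=1/10$. One head of the interpolation template needs $n^{\Omega(d)}$ pairs on this instance. So does one Parallax head with an affine probe, and so does one LLA head with a constant number of CG steps. A cache of size $n^{O(1)}$ requires $HT=\Omega(d)$ for readouts and $T=\Omega(\sqrt d)$ for CG.

Appendix B proves both theorems.

## 4 Limitations and Future Directions

**Scope of the Model.** Our results concern one layer, viewed as a function of the query with its cache fixed. They do not cover deep networks, nonlinear query normalization, or a query-dependent ridge. The upper bounds use large values and are not practical algorithms. The lower bounds concern reproducing LLA, so they do not conflict with a cheaper mechanism performing well on a given task.

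**Typical Caches at Fixed Error.** Section 2 treats almost every cache at vanishing error. Section 3 treats the worst cache and query at fixed error. We do not determine the cost of random or trained caches at fixed average error.

**Sharper Exponents.** The constants in the exponent of Theorem 3.1 do not match. For truncated CG with a redesigned cache of polynomial size, a gap also remains between the $\Omega(\sqrt d)$ steps required above and the $d$ steps that always suffice.

## A Appendix: Proof of Theorems 2.1 and 2.2

### A.1 The Expansion and the Upper Bounds

*Proof of Proposition 2.1.* Jacobi's identity follows from Cramer's rule and the Cauchy–Binet formula. It says that the weighted least squares solution is an average of the solutions of the nonsingular square subsystems. Each subsystem is weighted by its squared determinant times the product of its row weights. The identity holds for nonnegative row weights whenever the normal matrix is nonsingular.

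For each output coordinate, (2) is a least squares problem in $d+1$ unknowns. It has data rows $(1,k_j^\top)$ of weight $w_j$, and ridge rows $(0,e_i^\top)$ of weight $\lambda$ and response zero. A square subsystem consists of a nonempty set $S$ of data rows and a set $J$ of $d+1-|S|$ ridge rows. Up to sign, its determinant is the minor of $E_S$ on the rows outside $J$. By Cauchy–Binet, the squares of these minors sum to $\det(E_S^\top E_S)$.

Group the subsystems by $S$, cancel $\lambda^d$, and write $w_S=\prod_{j\in S}w_j$. The minimizer of (2) is
$$\ell=\frac{\sum_{S\in\mathcal I}\pi_Sw_S\,\tilde\ell_S}{\sum_{S\in\mathcal I}\pi_Sw_S},$$
where the affine maps $\tilde\ell_S$ do not depend on $w$. This holds for every nonzero $w\ge0$.

To identify $\tilde\ell_S$, take $w=\tau\mathbf 1_S$ and let $\tau\to\infty$. The right side tends to $\tilde\ell_S$. The minimizer of (2) tends to the interpolant on $S$ with the least slope norm. Hence $\tilde\ell_S=\ell_S$, and substituting $w_S=e^{a_S^\top q}$ gives (4).

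Finally, let $V_S$ have columns $v_j-v_{j_0}$. The slope of $\ell_S$ is $V_S(E_S^\top E_S)^{-1}E_S^\top$, whose rank is $\operatorname{rank}V_S=d_S$. ∎

**Lemma A.1.** *Let $\alpha$ range over a finite set. Let $a_\alpha\in\mathbb R^d$, let $\pi_\alpha\ge0$ be not all zero, and let $\ell_\alpha$ be affine with slope $W_\alpha$. Then*
$$\frac{\sum_\alpha e^{a_\alpha^\top q}\ell_\alpha(q)}{\sum_\alpha\pi_\alpha e^{a_\alpha^\top q}}$$
*is a uniform limit on bounded sets of heads with $\sum_\alpha(1+\operatorname{rank}W_\alpha)$ slots.*

*Proof.* Replacing each zero $\pi_\alpha$ by a small positive number changes the function arbitrarily little on a bounded set. So assume all $\pi_\alpha>0$.

Fix $\alpha$, put $p=\operatorname{rank}W_\alpha$, and write $\ell_\alpha(q)/\pi_\alpha=b+\sum_{i=1}^py_i\,x_i^\top q$. Use $p+1$ slots, each with $e^c=\pi_\alpha/(p+1)$. One has frequency $a_\alpha$ and value $(p+1)(b-\eta^{-1}\sum_iy_i)$. The others have frequencies $a_\alpha+\eta x_i$ and values $(p+1)\eta^{-1}y_i$. Their total contribution to the numerator is
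$$\pi_\alpha e^{a_\alpha^\top q}\Bigl(b+\sum_iy_i\,\frac{e^{\eta x_i^\top q}-1}{\eta}\Bigr).$$
As $\eta\to0$, this tends to $e^{a_\alpha^\top q}\ell_\alpha(q)$, and their contribution to the denominator tends to $\pi_\alpha e^{a_\alpha^\top q}$. Both limits are uniform on bounded sets. ∎

Applying Lemma A.1 to (4) proves the upper bound of Theorem 2.1. For Theorem 2.2, use one slot for each $S\in\mathcal I$, and store the intercept and slope of $\ell_S$ as its value. Evaluating the averaged affine map at $q$ is a readout of degree two.

### A.2 Limits of Softmax Heads

For $\Phi:\mathbb R^d\to\mathbb R^p$, let $\operatorname{ord}\Phi$ be the dimension of the complex span of the translates $\Phi(\cdot+y)$.

Let $G$ be a head with $N$ slots and denominator $D$. Every translate of $D\cdot(G,1)$ lies in the span of the $N$ functions $e^{a_i^\top q}(u_i,1)$. Therefore
$$\operatorname{ord}\bigl(D\cdot(G,1)\bigr)\le N.\tag{5}$$

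Now let $G$ be an $(N,H,T)$-readout with denominators $D_1,\dots,D_H$. Each coordinate of $G\prod_gD_g^T$ is a linear combination of products of a monomial in $q$ of degree at most $T$ and $T$ slot weights from each head. These products span a translation-invariant space. So each coordinate $G_{(l)}$ satisfies
$$\operatorname{ord}\Bigl(G_{(l)}\prod_gD_g^T\Bigr)\le(d+1)^TN^{HT}.\tag{6}$$

The next lemma handles parameters that diverge along a sequence.

**Lemma A.2.** *Take a sequence of heads with $N$ slots and a nonempty open set $U$. Pass to a suitable subsequence and subtract a common affine function from the scores of each head, which leaves its output unchanged. Then the denominators converge uniformly on some open ball in $U$ to a positive exponential sum with at most $N$ terms.*

*Proof.* Inside a ball in $U$, fix $Nd+1$ points of which any $d+1$ are affinely independent. For each head, some slot has the largest score at $d+1$ of these points. Pass to a subsequence on which these points are the same, and subtract that slot's score from all scores.

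One score is now identically zero. All scores are nonpositive on the simplex spanned by the $d+1$ points. This simplex contains a closed ball with some center $q_0$ and radius $2\delta$. Writing the scores as $a_i^\top(q-q_0)+c_i$, we obtain
$$c_i+2\delta\|a_i\|\le0.$$
Along a further subsequence, for each $i$, either $(a_i,c_i)$ converges or $c_i\to-\infty$. In the second case the score is at most $c_i/2$ on the ball of radius $\delta$, so the slot's weight tends to zero uniformly there. The remaining weights converge uniformly, and one of them equals $1$. ∎

**Lemma A.3.** *Let $\Phi$ be real analytic on $\mathbb R^d$. Suppose that functions of order at most $L$ converge to $\Phi$ almost everywhere on an open ball. Then $\Phi=\sum_ap_a(q)e^{a^\top q}$ is a vector-valued exponential polynomial, and*
$$\sum_a\dim\operatorname{span}\{\partial^\gamma p_a:\gamma\in\mathbb Z_{\ge0}^d\}\le L.$$

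*Proof.* A function has order at most $L$ if and only if all determinants
$$\det\bigl[\Phi_{(l_i)}(x_i+y_j)\bigr]_{i,j=1}^{L+1}$$
vanish. The tuples $(x,y)$ for which every $x_i+y_j$ lies in the ball form a nonempty open set. For almost every such tuple, all these sums are points of convergence, so the determinant for $\Phi$ vanishes. By analyticity it vanishes everywhere. Thus $\operatorname{ord}\Phi\le L$.

The span $V$ of the translates of $\Phi$ is finite-dimensional. It is therefore closed under pointwise limits, and hence under partial derivatives. The commuting operators $\partial_1,\dots,\partial_d$ split $V$ into joint generalized eigenspaces $V_a$. The members of $V_a$ are polynomials times $e^{a^\top q}$. This gives the decomposition of $\Phi$, with $p_ae^{a^\top q}\in V_a$.

Applying the operators $\partial_i-a_i$ shows that $V_a$ contains every $(\partial^\gamma p_a)e^{a^\top q}$. Summing dimensions over $a$ proves the inequality. ∎

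### A.3 The Denominator of LLA

**Lemma A.4.** *Let the cache be nondegenerate. Let $D$ be a finite product of nonzero exponential sums, and suppose that $DF$ is an exponential polynomial.*

1. *There are distinct frequencies $b_S$, for $S\in\mathcal I$, such that the coefficient of $e^{b_S^\top q}$ in $D\cdot(F,1)$ is a nonzero multiple of $(\ell_S,1)$.*
2. *Some factor in the given product has at least $|\mathcal I|$ terms.*

*Proof.* **Step 1: Passing to Laurent polynomials.** Consider the vectors $k_j/h$, the frequencies of the factors of $D$, and the frequencies of $DF$. They span a finite-dimensional vector space over $\mathbb Q$. Choose a basis $\xi_1,\dots,\xi_p$ with $\xi_j=k_j/h$ for $j\le n$. Choose an integer $M\ge1$ such that all these frequencies are integer combinations of the $\xi_i/M$.

Put $y_i=\exp(\xi_i^\top q/M)$, so that $w_j=y_j^M$. By uniqueness of exponential polynomial representations, we may calculate in the unique factorization domains
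$$\mathcal R=\mathbb C[q][y_1^{\pm1},\dots,y_p^{\pm1}]\ \supseteq\ \mathcal R_0=\mathbb C[q][w_1^{\pm1},\dots,w_n^{\pm1},y_{n+1}^{\pm1},\dots,y_p^{\pm1}].$$
The ring $\mathcal R$ is a free $\mathcal R_0$-module with basis $y^\gamma$, $\gamma\in\{0,\dots,M-1\}^n$.

**Step 2: $D_0$ is prime in $\mathcal R_0$.** As a polynomial in $w$, $D_0$ has degree one in each variable, no constant term, and linear part $w_1+\dots+w_n$. Suppose $D_0=AB$ in $\mathbb C[w]$, where without loss of generality $A(0)=0$. No variable occurs in both factors. The linear part of $D_0$ is $B(0)$ times that of $A$, so every variable occurs in $A$. Hence $B$ is constant.

Thus $D_0$ is irreducible. Nondegeneracy forces $n\ge2$, so $D_0$ is not a monomial. It therefore remains prime in $\mathcal R_0$.

**Step 3: $D_0$ divides $D$.** Choose an output coordinate $l$ in which the values are not all equal. If $D_0$ divided $P_{(l)}$ in $\mathcal R_0$, it would do so in the underlying polynomial ring. The quotient would have degree zero in every $w_j$. Comparing linear terms in $w$ would make the $l$-th coordinates of all the $v_j$ equal, a contradiction.

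Now expand the identity $P_{(l)}D=D_0\cdot(DF_{(l)})$ in the basis $y^\gamma$. The prime $D_0$ does not divide $P_{(l)}$, so it divides every component of $D$. Hence $D=ED_0$ for some nonzero $E\in\mathcal R$. Comparing degrees in $q$ shows that $E$ is a Laurent polynomial in $y$ alone. Consequently
$$D\cdot(F,1)=E\cdot(P,D_0).$$

**Step 4: Proof of part 1.** The exponent vectors of $D_0$ in the variables $y$ are $M\mathbf 1_S$, for $S\in\mathcal I$. These are vertices of a cube. So for each $S$, some linear functional has $M\mathbf 1_S$ as its unique maximizer among them. After a small perturbation, the functional also has a unique maximizer $\gamma_S$ among the exponent vectors of $E$.

The vector $\gamma_S+M\mathbf 1_S$ then has exactly one representation as an exponent of $E$ plus an exponent of $D_0$. These vectors are therefore distinct for distinct $S$. The corresponding coefficient of $E\cdot(P,D_0)$ is a nonzero multiple of $\pi_S(\ell_S,1)$.

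**Step 5: Proof of part 2.** Write $\operatorname{Newt}(f)$ for the convex hull of the exponent vectors of $f$. We use two standard facts: $\operatorname{Newt}(fg)=\operatorname{Newt}(f)+\operatorname{Newt}(g)$, and a Minkowski sum has at least as many vertices as either summand.

Let $f$ be an irreducible factor of $D_0$ in $\mathbb C[y^{\pm1}]$. Form the product $\prod_\zeta f(\zeta y)$, where $\zeta$ multiplies $y_1,\dots,y_n$ by $M$-th roots of unity in all $M^n$ ways. This product is invariant under those substitutions, so it lies in $\mathcal R_0$. The same holds for the product formed from the cofactor $D_0/f$. Thus $\prod_\zeta f(\zeta y)$ divides $D_0^{M^n}$ in $\mathcal R_0$.

By Step 2, the product equals a unit times $D_0^e$. Here $e\ge1$ because $f$ is not a unit. It follows that $M^n\operatorname{Newt}(f)$ is a translate of $e\operatorname{Newt}(D_0)$, so $\operatorname{Newt}(f)$ has $|\mathcal I|$ vertices.

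By Step 3, the prime $f$ divides one of the given factors of $D$. The Newton polytope of that factor has at least $|\mathcal I|$ vertices, and each vertex is the exponent of one of its terms. ∎

### A.4 Proof of the Lower Bounds

*Proof of Theorem 2.1.* Suppose the infimum over heads with $N$ slots is zero. Then some sequence $G^{(t)}$ of such heads converges to $F$ almost everywhere on $U$. By Lemma A.2, we may assume that the denominators $D^{(t)}$ converge on a ball to a positive exponential sum $D$.

On that ball, $D^{(t)}\cdot(G^{(t)},1)$ converges almost everywhere to $D\cdot(F,1)$. The limit is analytic on $\mathbb R^d$ by (4). By (5), Lemma A.3 applies with $L=N$. In particular, $DF$ is an exponential polynomial.

Lemma A.4(1) now gives distinct frequencies whose coefficients are proportional to $(\ell_S,1)$. The function $(\ell_S,1)$ and its derivatives span a space of dimension $1+d_S$. The inequality in Lemma A.3 yields $N\ge\sum_S(1+d_S)=N(\mathcal D)$. ∎

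*Proof of Theorem 2.2.* Suppose the infimum is zero, and take readouts converging to $F$ almost everywhere on $U$. Apply Lemma A.2 to the $H$ heads in turn, shrinking the ball each time. Their denominators converge on a common ball to positive exponential sums $D_1,\dots,D_H$, each with at most $N$ terms.

By (6) and Lemma A.3, every coordinate of $F\prod_gD_g^T$ is an exponential polynomial. Apply Lemma A.4(2) to the product in which each $D_g$ is listed $T$ times. Some $D_g$ has at least $|\mathcal I|$ terms, so $N\ge|\mathcal I|$. ∎

## B Appendix: Proof of Theorems 3.1 and 3.2

### B.1 Upper Bound

**Lemma B.1.** *Under the assumptions of Theorem 3.1, $\log N_\varepsilon(n,d,\kappa)=O(\nu\log(2n/\nu))$.*

*Proof.* First suppose that $\nu=\min\{n,d\}$, and put $p=\min\{n,d+1\}\in[\nu,2\nu]$. By (4) and Lemma A.1, it suffices to use $2\sum_{s\le p}\binom ns\le2(en/p)^p$ slots. This gives the claim.

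Now suppose that $\nu=\sqrt\kappa\log(\kappa/\varepsilon)$. Let $\bar k$ and $\bar v$ be the means of the keys and values under the weights $w_j/\omega$. Set
$$A=\sum_jw_j(k_j-\bar k)(k_j-\bar k)^\top+\lambda I,\qquad B=\sum_jw_j(v_j-\bar v)(k_j-\bar k)^\top .$$
Eliminating the intercept in (2) gives $F=\bar v+BA^{-1}(q-\bar k)$. Also $\Sigma=A+\omega(q-\bar k)(q-\bar k)^\top$. Hence, on $Q$,
$$\lambda I\preceq A\preceq\kappa\lambda I,\qquad \omega\|q-\bar k\|^2\le\kappa\lambda .$$
Cauchy–Schwarz and $|v_j|\le1$ give $\|BA^{-1/2}\|\le\sqrt\omega$.

Let $T=\lceil\frac12\sqrt\kappa\log(4\sqrt\kappa/\varepsilon)\rceil$. The shifted Chebyshev polynomial of degree $T$ provides a polynomial $\chi$ of degree $T-1$ with
$$|1-x\chi(x)|\le2\Bigl(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Bigr)^T\le2e^{-2T/\sqrt\kappa}\qquad\text{on }[\lambda,\kappa\lambda].$$
For $\tilde F=\bar v+B\chi(A)(q-\bar k)$, we obtain on $Q$
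$$|F-\tilde F|\le\|BA^{-1/2}\|\,\|I-A\chi(A)\|\,\|A^{-1/2}(q-\bar k)\|\le2\sqrt\kappa\,e^{-2T/\sqrt\kappa}\le\varepsilon/2 .$$

The entries of $\omega A$ and $\omega B$ are polynomials of degree at most two in $w$. The vector $\omega(q-\bar k)$ is linear in $w$ and affine in $q$. Therefore
$$\omega^{T+1}\tilde F=\omega^T(\omega\bar v)+(\omega B)\bigl(\omega^{T-1}\chi(A)\bigr)\bigl(\omega(q-\bar k)\bigr)$$
has degree at most $2T+1$ in $w$, with coefficients affine in $q$. The denominator $\omega^{T+1}$ has nonnegative coefficients.

Apply Lemma A.1 with one index for each monomial in $w$. It approximates $\tilde F$ within $\varepsilon/2$ on $Q$ using at most $2\binom{n+2T+1}{2T+1}$ slots. Since $2T+1\le\nu+3\le2\nu$ and $\nu\le n$, the logarithm of this number is $O(\nu\log(2n/\nu))$. ∎

### B.2 Construction of the Hard Cache

**Lemma B.2.** *Let $\kappa\ge36$ and $0<\varepsilon\le1/10$. Let $r$ be an integer with $1\le r\le\frac1{24}\sqrt\kappa\log(\kappa/\varepsilon)$, and let $Z\in\{\pm1\}^{s\times s}$. There is a $(2rs^2+4,\,4r+2,\,\kappa)$-instance whose queries have the form $q(x,y)=q'(x)+q''(y)$, for $x,y\in[s]^r$, and satisfy*
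$$F(q(x,y))\cdot\prod_{t=1}^rZ_{x_ty_t}>\varepsilon .$$

*Proof.* **Step 1: The cache.** Put $\theta=1-3/\sqrt\kappa\in[\frac12,1)$ and $\lambda=(1-\theta)^2/\theta$, so that $2+\lambda=\theta+\theta^{-1}$. Split the space as $\mathbb R^{r+1}\times\mathbb R^{3r+1}$. Let $e_0,\dots,e_r$ be the standard basis of the first factor, and put $g_*=e_r/\sqrt{r+1}$. Define
$$\phi(x,y)=\bigl(1,\ (x_t,\ y_t,\ x_t^2+y_t^2)_{t\in[r]}\bigr),\qquad q(x,y)=\bigl(0,\ \sqrt h\,\phi(x,y)\bigr).$$
These queries have the required additive form.

For a parameter $\beta>0$, consider the following items, where $t\in[r]$ and $i,j\in[s]$.

| Item | Vector $g$ | Value $v$ | Weight $\tau$ |
|---|---|---|---|
| source | $\sqrt{(1-\theta)/(r+1)}\;e_0$ | $1$ | $r+1$ |
| sink | $\sqrt{1-\theta}\;e_r$ | $0$ | $1$ |
| link $(t,i,j)$ | $e_{t-1}-Z_{ij}e_t$ | $0$ | $\exp\bigl(-\beta(x_t-i)^2-\beta(y_t-j)^2\bigr)$ |

For each item there is a vector $\psi$, independent of $x$ and $y$, with $\log(\tau/2)=\psi^\top\phi(x,y)$. The item contributes two pairs to the cache:
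$$k_\pm=\bigl(\pm g-g_*,\ \sqrt h\,\psi\bigr),\qquad v_\pm=\pm v .$$
At the query $q(x,y)$, each of them has kernel weight exactly $\tau/2$.

**Step 2: Reduction to a chain.** Let $h\to0$ and then $\beta\to\infty$. The differences $k_\pm-q$ tend to $(\pm g-g_*,0)$. The links $(t,x_t,y_t)$ keep weight $1$, and all other link weights tend to zero.

Since $\lambda>0$, both $F$ and $\Sigma$ are continuous in the weights and differences as long as $\omega>0$. There are finitely many queries. It therefore suffices to prove the required inequalities strictly in the limit. We can then fix a large $\beta$, followed by a small $h$.

In the limit, write $\sigma_t=Z_{x_ty_t}$. The slope vanishes on the second factor. Let $u\in\mathbb R^{r+1}$ be the slope on the first factor, and let $b$ be the output. Adding the two pairs of each item turns (2) into
$$\sum_{\text{items}}\tau\bigl[(v-u^\top g)^2+(b-u^\top g_*)^2\bigr]+\lambda\|u\|^2 .$$
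Hence $b=u^\top g_*$, and $u$ solves $(\Lambda+\lambda I)u=\sqrt{(r+1)(1-\theta)}\,e_0$, where
$$\Lambda=\sum_{t=1}^r(e_{t-1}-\sigma_te_t)(e_{t-1}-\sigma_te_t)^\top+(1-\theta)(e_0e_0^\top+e_re_r^\top).$$

**Step 3: The output.** Apply $\Lambda+\lambda I$ to the vector with coordinates $\theta^t\sigma_1\cdots\sigma_t$, for $0\le t\le r$. Because $2+\lambda=\theta+\theta^{-1}$, coordinates $1,\dots,r$ of the result vanish, and coordinate $0$ equals $\theta^{-1}-\theta$. This determines $u$, and gives
$$b=\frac{\theta^{r+1}}{(1+\theta)\sqrt{1-\theta}}\;\sigma_1\cdots\sigma_r .$$
Since $\theta\ge\frac12$, we have $\theta/(1+\theta)\ge\frac13$ and $\theta\ge e^{-6/\sqrt\kappa}$. The bound on $r$ and the inequality $\varepsilon<1/9$ now give
$$|b|\ge\frac{\kappa^{1/4}}{3\sqrt3}\,e^{-6r/\sqrt\kappa}\ge\frac{\varepsilon^{1/4}}{3\sqrt3}>\varepsilon .$$

**Step 4: The conditioning.** In the limit, $\omega=2(r+1)$. The matrix $\Sigma$ equals $\Lambda+\omega g_*g_*^\top+\lambda I$ on the first factor and $\lambda I$ on the second. Absolute row sums give $\|\Lambda\|\le4$, and $\omega\|g_*\|^2=2$. As $\lambda\ge9/\kappa$,
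$$\|\Sigma\|/\lambda\le1+6/\lambda\le1+2\kappa/3<\kappa .\qquad∎$$

### B.3 Truncated Conjugate Gradients

**Lemma B.3.** *Let $G$ be a scalar $T$-step head with $N$ pairs that is nonzero on a finite set $Q\subset\mathbb R^d$. There is a function $\Psi$ with the same sign as $G$ on $Q$ and*
$$\operatorname{ord}\Psi\le\bigl((d+1)(N+1)\bigr)^{8T^2}.$$

*Proof.* All statistics below belong to the $T$-step head. Put $K=[\mu,\Sigma\mu,\dots,\Sigma^{T-1}\mu]$ and $\Gamma_\eta=K^\top\Sigma K+\eta I$.

The CG iterate $\rho_T$ is the $\Sigma$-orthogonal projection of $\rho$ onto the range of $K$, including when CG terminates early. Thus
$$\rho_T=\lim_{\eta\downarrow0}K\Gamma_\eta^{-1}K^\top\mu,\qquad \mu^\top\rho_T\le\mu^\top\rho<\omega .$$
The last inequality holds because $\omega-\mu^\top\rho$ is a Schur complement of the positive definite normal matrix of (2).

Put $u=\sum_jw_jv_jz_j$. Then $G$ has the sign of $\sum_jw_jv_j-u^\top\rho_T$. For a sufficiently small fixed $\eta>0$, this agrees on $Q$ with the sign of
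$$\Psi=\det(\Gamma_\eta)\sum_jw_jv_j-u^\top K\operatorname{adj}(\Gamma_\eta)K^\top\mu .$$

For $i\le2T-1$, the scalars $\mu^\top\Sigma^i\mu$ and $u^\top\Sigma^i\mu$ have degree at most $2T+1$ in $w$ and at most $4T$ in $q$. Each term of $\Psi$ is a product of at most $T+1$ factors obeying these bounds. So $\Psi$ has degree at most $6T^2$ in $w$ and at most $8T^2$ in $q$.

Each $w_j$ is the exponential of an affine function of $q$. Polynomials with these degree bounds therefore form a translation-invariant space of functions. Its dimension is at most $(N+1)^{6T^2}(d+1)^{8T^2}$. ∎

### B.4 Proof of the Theorems

We use the following theorem of Forster (2002): *if $Y\in\{\pm1\}^{p\times p}$ and a real matrix $X$ satisfies $X_{ij}Y_{ij}>0$ for all $i,j$, then $\operatorname{rank}X\ge p/\|Y\|$.*

*Proof of Theorem 3.2.* Put $r=\max\{1,\lfloor\nu/24\rfloor\}$. The assumptions give $\nu\ge6$ and $\sqrt\kappa\log(\kappa/\varepsilon)>24$. Hence
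$$\frac{\nu}{48}\le r\le\frac\nu6,\qquad 4r+2\le\nu\le d,\qquad 12r\le n,\qquad r\le\frac{\sqrt\kappa}{24}\log\frac\kappa\varepsilon .$$
Let $s$ be the largest power of two with $3rs^2\le n$. Then $s\ge2$ and $2rs^2+4\le n<12rs^2$. It follows that $2n/\nu<4s^2\le s^4$, and so
$$s^{r/2}\ge(2n/\nu)^{r/8}\ge N_* .$$

Apply Lemma B.2 with $Z$ the Sylvester–Hadamard matrix of order $s$. Padding with zero coordinates gives an $(n,d,\kappa)$-instance. We restrict every approximating model to the first $4r+2\le\nu$ coordinates, which preserves its type.

If $\max_Q|G-F|\le\varepsilon$, then the matrix $[G(q(x,y))]_{x,y}$ has the strict sign pattern $Z^{\otimes r}$. This pattern has $s^r$ rows and spectral norm $s^{r/2}$. Let $\Psi$ be any function with the same signs as $G$ on $Q$. The columns of $[\Psi(q'(x)+q''(y))]_{x,y}$ are restrictions of translates of $\Psi$, so this matrix has rank at most $\operatorname{ord}\Psi$. Forster's theorem gives
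$$\operatorname{ord}\Psi\ge s^{r/2}\ge N_* .$$

For part 1, take $\Psi$ to be the numerator in (3), which has order at most $N$. For part 2, take $\Psi=G\prod_gD_g^T$ and use (6). For part 3, take $\Psi$ from Lemma B.3. ∎

*Proof of Theorem 3.1.* Lemma B.1 gives the upper bound, and part 1 of Theorem 3.2 gives the lower bound. ∎
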